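\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NEXPTIME}{\ensuremath{\mathsf{NEXPTIME}}}
\newcommand{\Sigmap}[1]{\ensuremath{\Sigma^{\mathsf p}_{#1}}}
\newcommand{\Pip}[1]{\ensuremath{\Pi^{\mathsf p}_{#1}}}

\title{Straightening QEALM:\\ A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chew, Janota, Ol\v{s}\'ak and Suda that satisfiability is PSPACE-complete for QEALM, a clausal fragment of equality-free EPR (Effectively Propositional logic). We sort the literals of each clause by their arguments and split the clause as in the textbook reduction from SAT to 3-SAT. The result is the Skolem form of a QBF (Quantified Boolean Formula). Reading this correspondence in one direction gives inclusion, and reading it in the other gives hardness.

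The same two steps also prove their completeness theorem for the polynomial hierarchy, which concerns QEALM problems with a bounded number of fork indices.
\end{abstract}

\section{Introduction}

A standard way to understand a logic is to translate it into one that is already understood. For the Bernays-Sch\"onfinkel class, or EPR, the usual translation is grounding. It has exponential size, in keeping with the \NEXPTIME-completeness of the class~\cite{Lewis80}. For a fragment of EPR that lies in \PSPACE, we would like a translation of polynomial size into QBF.

Chew, Janota, Ol\v{s}\'ak and Suda~\cite{CJOS26} introduced such a fragment, QEALM. Its clauses are equality-free, and two literals of a clause may share a variable only if that variable occurs in a common prefix of their argument lists. Their main theorem says that QEALM satisfiability is \PSPACE-complete. For the upper bound they design a recursive procedure that alternates between instantiating variables and choosing subclauses. It is defined through outer variables, outer positions, inseparable clauses and components. Its analysis takes four lemmas and an observation derived from the completeness of ground resolution.

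In this paper we replace the procedure by a translation. Call a clause \emph{straight} if the argument lists of its literals are all prefixes of a single word. The proof has two steps.
\begin{enumerate}
\item Once its literals are sorted lexicographically, a QEALM clause can be cut between each two neighbours, and the pieces are straight.
\item A CNF of straight clauses is the Skolem form of a quantified sentence over a finite domain, obtained by erasing the arguments. Every QBF in prenex CNF without tautological clauses is such a sentence.
\end{enumerate}
Inclusion follows from the two steps together, and hardness from the second alone. There is no dedicated algorithm to verify, no invariant to maintain under instantiation, and no appeal to a proof calculus. We use only Herbrand's theorem, Skolemisation and the classical complexity of QBF.

\subsection{Related Work}

The fragment and both theorems proved here are from~\cite{CJOS26}. That paper also draws the literals of a clause as a prefix tree, and our sorting lists them in a depth-first order of this tree. Our hardness reduction is the one used there, a refinement of the translation of Seidl, Lonsing and Biere~\cite{SLB12}. Only its verification differs: it becomes a special case of a lemma that we need for inclusion anyway.

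Splitting a clause with a fresh predicate over the shared variables is a known technique, used for instance in finite model finding~\cite{CS03}. Its counterpart for Dependency QBF (DQBF) is Rabe's fork extension~\cite{Rabe17}. The closest precedent for our method is the work of Scholl, Jiang, Wimmer and Ge-Ernst~\cite{SJWG19}, who use fork extension to convert a DQBF into a QBF when its dependency sets are pairwise equal or disjoint. Tentrup and Rabe~\cite{TR19} study the rule for dependency sets that are nested or disjoint. The shape of our chain of clauses comes from the reduction of SAT to 3-SAT~\cite{Karp72}. What we add is that sorting makes this chain correct for every QEALM clause and makes every link straight, with constants and repeated variables needing no separate treatment.

Prefix conditions on arguments also appear in Schmidt's basic path logic~\cite{Schmidt99}, and in Herzig's ordered fragment, which is \PSPACE-complete (see Jaakkola~\cite{Jaakkola21}). Quantifying over one branch of a tree-shaped model, level by level, is familiar from translations of modal logic into QBF~\cite{PV03}. We use no result about these logics.

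\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and proves the splitting rule (Observation~\ref{obs:split}). Section~\ref{sec:main} carries out the two steps (Lemmas~\ref{lem:straighten} and~\ref{lem:erase}) and concludes \PSPACE-completeness (Theorem~\ref{thm:pspace}). By counting quantifier blocks we then obtain completeness for the levels $\Sigmap{2k-1}$ and $\Pip{2k}$ when there are at most $k$ fork indices, according to whether $0$ is required to be one of them (Theorem~\ref{thm:ph}). We do not revisit the results of~\cite{CJOS26} on Schaefer fragments or on closure under resolution.

\section{Preliminaries}\label{sec:prelim}

A \emph{term} is a variable or a constant, and there is no equality symbol. A \emph{literal} has the form $p(t_1,\dots,t_i)$ or $\neg p(t_1,\dots,t_i)$, where $i\geq 0$ is the arity of the predicate symbol $p$. We call $t_1\cdots t_i$ its \emph{argument word}. A \emph{clause} is a disjunction of literals whose variables are universally quantified, and a \emph{CNF} is a finite list of clauses, read as their conjunction.

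Let $D$ be any non-empty finite set of constants that contains those of a CNF $\phi$. An \emph{interpretation} gives each $i$-ary predicate symbol a function $D^i\to\{0,1\}$. A \emph{ground substitution} $\sigma$ maps all variables into $D$. The \emph{instances} of a clause $C$ or a word of terms $t$ are the clauses $C\sigma$ or words $t\sigma$, for ground $\sigma$. An interpretation is a \emph{model} of $\phi$ if it makes every instance of every clause true. By Herbrand's theorem, $\phi$ is satisfiable if and only if it has a model in this sense, whichever $D$ we chose.

\subsection{An Observation on Splitting}

The following rule is standard (cf.~\cite{CS03}).

\begin{observation}\label{obs:split}
Let $A\vee B$ be a clause, $w$ a word of terms containing every variable common to $A$ and $B$, and $q$ a fresh predicate symbol. An interpretation is a model of $A\vee B$ if and only if it can be extended to a model of the two clauses
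\[
A\vee q(w)\qquad\text{and}\qquad \neg q(w)\vee B .
\]
\end{observation}

\begin{proof}
The two clauses imply $A\vee B$. Conversely, given a model of $A\vee B$, make $q(e)$ true exactly when there is a ground $\sigma$ with $w\sigma=e$ and $A\sigma$ false. Then the first clause holds. If a ground $\tau$ falsified the second, then $B\tau$ would be false, and so would $A\sigma$ for some $\sigma$ with $w\sigma=w\tau$. These substitutions agree on the variables common to $A$ and $B$. Using $\sigma$ on $A$ and $\tau$ on $B$ would therefore give a false instance of $A\vee B$.
\end{proof}

\subsection{Quantified Boolean Formulas and Skolem Functions}

Deciding the truth of a closed prenex QBF with a CNF matrix is \PSPACE-complete~\cite{SM73}. For fixed $k\geq1$, the problem is $\Pip{2k}$-complete when the prefix consists of blocks $\forall Y_1\exists X_1\cdots\forall Y_k\exists X_k$, and $\Sigmap{2k-1}$-complete when $\forall Y_1$ is left out~\cite{Stockmeyer76,Wrathall76}.

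We also let quantifiers range over a finite set $D$. As usual, a prenex sentence is true if and only if it has \emph{Skolem functions}. These give each existential variable a value as a function of the universal variables to its left, so that the matrix holds for all values of the universal variables.

\section{From QEALM to QBF and Back}\label{sec:main}

\begin{definition}[QEALM~\cite{CJOS26}]\label{def:qealm}
A CNF is in \emph{QEALM} if every variable shared by two literals of a clause occurs in a common prefix of their argument words.
\end{definition}

Definition~1 of~\cite{CJOS26} asks that a shared variable first occur at the same position $i$ in both literals, and that they agree on their first $i$ arguments. This is the same condition, since a variable that occurs in a common prefix has its first occurrence there.

For literals $l,l'$ of a QEALM clause, we write $w(l,l')$ for the shortest common prefix of their argument words that contains all the variables they share.

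\begin{definition}[Straight Clause]
A word of terms $t$ is a \emph{spine} of a clause if the argument word of each literal of the clause is a prefix of $t$. A clause is \emph{straight} if it has a spine.
\end{definition}

Straight clauses are in QEALM: of any two argument words, one is a prefix of the other, and it contains all the shared variables. Our first step turns every QEALM clause into straight ones.

\begin{example}
Let $c$ be a constant, and order the terms by $c<x<y<z$. The QEALM clause
\[
s(x,c,x)\vee p(x,y)\vee\neg s(x,y,c)\vee r(z)
\]
has its argument words in lexicographic order. Cutting it between neighbours gives
\[
s(x,c,x)\vee q_1(x),\quad
\neg q_1(x)\vee p(x,y)\vee q_2(x,y),\quad
\neg q_2(x,y)\vee\neg s(x,y,c)\vee q_3,\quad
\neg q_3\vee r(z).
\]
These clauses have spines $xcx$, $xy$, $xyc$ and $z$. The order matters. In the unsorted clause $p(x,c)\vee r(z)\vee p(x,x)$ neighbours share no variable, so cutting there would lose the connection through $x$.
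\end{example}

\begin{lemma}[Straightening]\label{lem:straighten}
Every QEALM CNF can be transformed in polynomial time into an equisatisfiable CNF of straight clauses.
\end{lemma}

\begin{proof}
Fix a linear order on terms. Clauses with at most one literal are already straight. Write every other clause as $l_1\vee\dots\vee l_m$, with its argument words $a_1\leq\dots\leq a_m$ in lexicographic order. Put $w_j=w(l_j,l_{j+1})$, take fresh predicate symbols $q_1,\dots,q_{m-1}$, and replace the clause by the $m$ clauses
\begin{equation}\label{eq:chain}
\neg q_{j-1}(w_{j-1})\vee l_j\vee q_j(w_j)\qquad(1\leq j\leq m),
\end{equation}
where the literals with $q_0$ and $q_m$ are omitted. Both $w_{j-1}$ and $w_j$ are prefixes of $a_j$, so the $j$-th clause has spine $a_j$.

These clauses result from applying Observation~\ref{obs:split} for $j=1,\dots,m-1$ in turn, with
\[
A=\neg q_{j-1}(w_{j-1})\vee l_j,\qquad B=l_{j+1}\vee\dots\vee l_m,\qquad w=w_j .
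\]
We check its hypothesis. The variables of $A$ are those of $l_j$. So a variable common to $A$ and $B$ is shared by $l_j$ and some $l_h$ with $h>j$, and it occurs in a common prefix of $a_j$ and $a_h$. Words with a given prefix form an interval of the lexicographic order, and $a_j\leq a_{j+1}\leq a_h$, so $a_{j+1}$ has this prefix too. The variable is therefore shared by $l_j$ and $l_{j+1}$, and occurs in $w_j$.
\end{proof}

For the second step we let each predicate symbol double as a Boolean variable, and write $C^\circ$ for the propositional clause obtained from $C$ by erasing all arguments.

\begin{lemma}[Erasing Arguments]\label{lem:erase}
Let $\psi$ be a CNF over the predicate symbols $P_0\cup\dots\cup P_n$, where those in $P_i$ have arity $i$. Suppose each clause $C$ of $\psi$ is given a spine $t_C$ of length $n$, whose constants lie in a non-empty finite set of constants $D$. Then $\psi$ is satisfiable if and only if the following sentence is true:
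\begin{equation}\label{eq:qbf}
\exists P_0\ \forall d_1{\in}D\ \exists P_1\ \cdots\ \forall d_n{\in}D\ \exists P_n\
\bigwedge_{C\in\psi}\bigl(d_1\cdots d_n\text{ is an instance of }t_C\ \rightarrow\ C^\circ\bigr).
\end{equation}
\end{lemma}

\begin{proof}
A candidate Skolem function for $p\in P_i$ is a map $D^i\to\{0,1\}$, so a family of candidates is the same thing as an interpretation. Fix one. If $d_1\cdots d_n=t_C\sigma$, then each atom of $C\sigma$ with predicate symbol $p\in P_i$ is $p(d_1,\dots,d_i)$, because $t_C$ is a spine. Hence $C\sigma$ has the truth value that $C^\circ$ receives from the candidates at $d_1,\dots,d_n$. The conjunct for $C$ thus holds for all $d_1,\dots,d_n$ exactly when $C\sigma$ is true for all ground $\sigma$. So the families of Skolem functions for~\eqref{eq:qbf} are precisely the models of $\psi$.
\end{proof}

Both halves of the main theorem can now be read off from~\eqref{eq:qbf}.

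\begin{theorem}[{\cite[Theorem~1]{CJOS26}}]\label{thm:pspace}
Satisfiability of QEALM CNFs is \PSPACE-complete.
\end{theorem}

\begin{proof}
\textbf{Inclusion.} Apply Lemma~\ref{lem:straighten}. Let $n$ be the largest arity and $D$ the set of constants, adding one if there are none. As the spine of each clause take its longest argument word, extended to length $n$ by constants from $D$. By Lemma~\ref{lem:erase} it remains to evaluate~\eqref{eq:qbf}. This sentence has polynomially many quantified variables, and its matrix can be evaluated in polynomial time. The usual depth-first evaluation stores one value per variable, so it runs in polynomial space.

\smallskip\noindent
\textbf{Hardness.} Write a closed prenex QBF with a CNF matrix as
\[
\Psi=\exists P_0\,\forall u_1\,\exists P_1\cdots\forall u_n\,\exists P_n\ \bigwedge_j\,(U_j\vee E_j),
\]
where the blocks $P_i$ may be empty, and $U_j$ and $E_j$ are the universal and existential parts of the $j$-th clause. We may delete tautological clauses. Let $D=\{0,1\}$, let $x_1,\dots,x_n$ be distinct variables, and let $t_j$ be the word of length $n$ whose $i$-th letter is
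\[
0\ \text{ if }u_i\in U_j,\qquad 1\ \text{ if }\neg u_i\in U_j,\qquad x_i\ \text{ otherwise}.
\]
The instances of $t_j$ are exactly the assignments to $u_1,\dots,u_n$ that falsify $U_j$. Form $C_j$ from $E_j$ by giving each $p\in P_i$ the first $i$ letters of $t_j$ as arguments. Then $t_j$ is a spine of $C_j$, so $\psi=\bigwedge_j C_j$ is in QEALM. Since $C_j^\circ=E_j$, the sentence~\eqref{eq:qbf} for $\psi$ is $\Psi$ with each clause written as $\neg U_j\rightarrow E_j$. By Lemma~\ref{lem:erase}, $\psi$ is satisfiable if and only if $\Psi$ is true, and $\psi$ is computable in polynomial time.
\end{proof}

This completes the proof of the main theorem. For the polynomial hierarchy we count the quantifier blocks of~\eqref{eq:qbf}, using a parameter from~\cite{CJOS26}.

\begin{definition}[Fork Index]
The \emph{fork indices} of a QEALM CNF are the lengths of the words $w(l,l')$, where $l$ and $l'$ are literals of the same clause, possibly equal.
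\end{definition}

In other words, the pair $l,l'$ contributes the least $i$ such that each variable they share has an occurrence among their first $i$ arguments. The definition in~\cite{CJOS26} mentions only positive indices, but the statement of Theorem~2 there also uses the index $0$. We follow that statement and count $0$ like any other index.

\begin{theorem}[{\cite[Theorem~2]{CJOS26}}]\label{thm:ph}
Fix $k\geq1$. Satisfiability of QEALM CNFs with at most $k$ fork indices is $\Pip{2k}$-complete. If $0$ is required to be one of these indices, it is $\Sigmap{2k-1}$-complete.
\end{theorem}

\begin{proof}
\textbf{Inclusion.} We may assume that the CNF is non-empty and has no empty clause. Let its fork indices be $f_1<\dots<f_r$, where $1\leq r\leq k$. Pad all predicates to the largest arity $n$ by appending copies of a constant from $D$. This only renames the atoms of the ground instances, and it leaves the words $w(l,l')$ unchanged. Now straighten the CNF. Each resulting clause contains one of the padded literals, whose argument word we take as its spine. Each fresh predicate in~\eqref{eq:chain} has a fork index as its arity. So $P_i$ is empty unless $i\in\{f_1,\dots,f_r,n\}$, and the prefix of~\eqref{eq:qbf} is
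\[
\forall d_1\dots d_{f_1}\ \exists P_{f_1}\ \cdots\ \forall d_{f_{r-1}+1}\dots d_{f_r}\ \exists P_{f_r},
\]
followed by $\forall d_{f_r+1}\dots d_n\ \exists P_n$ if $f_r<n$.

These last two blocks cost no alternation. For every padded literal $l$, the word $w(l,l)$ contains all variables of $l$ and has length at most $f_r$. Hence each spine has at most one instance that begins with given letters $d_1,\dots,d_{f_r}$, and we can compute it in polynomial time. On all other continuations of these letters the matrix is vacuously true. We may therefore replace the last universal block by a conjunction over these instances, with a separate copy of $P_n$ for each spine, and quantify the copies together with $P_{f_r}$. This leaves $2r\leq 2k$ alternating blocks in front of a polynomial-time condition. The first block is universal, and it is empty if $f_1=0$.

\smallskip\noindent
\textbf{Hardness.} Take a QBF with a CNF matrix and prefix $\forall Y_1\exists X_1\cdots\forall Y_k\exists X_k$, leaving out $\forall Y_1$ in the $\Sigmap{2k-1}$ case. Append an unused variable to each universal block, and apply the reduction of Theorem~\ref{thm:pspace}. The predicates have at most $k$ different arities, one for each $X_i$. An argument word of length $a>0$ ends in $x_a$, since $u_a$ is unused, and $x_a$ does not occur earlier in it. So for two literals $l,l'$ of a clause, $w(l,l')$ is the shorter of their argument words. Every fork index is thus one of the $k$ arities. In the $\Sigmap{2k-1}$ case the predicates in $X_1$ have arity $0$. Adding a fresh variable $z$ to $X_1$, together with the unit clause $z$, then ensures that $0$ is a fork index.
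\end{proof}

\section{Conclusion}

The QEALM condition is used for one purpose: after sorting, whatever a literal shares with later literals it already shares with the next one, in a common prefix. This lets us cut every clause into straight pieces, and straight clauses are QBF clauses in Skolem form.

The translation is explicit. If we enlarge $D$ to a size that is a power of two and write each $d_i$ in binary, then~\eqref{eq:qbf} becomes an ordinary QBF of polynomial size. Its Skolem functions, restricted to the original predicates, are a model of the input. QEALM problems can therefore be passed to existing QBF solvers. We have not tested how this compares with first-order provers in practice.

\end{document}
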